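# The Computational Price of Choosing Source Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In active multi-task representation learning, a learner with few target examples decides which source tasks to sample. We show that the best decision can be out of reach of every polynomial-time learner, and we determine how much data is lost as a result. We work with a rank-$K$ linear representation, noise level $\sigma$, and Gaussian inputs of large dimension $d$. We first characterize the optimal source sample complexity of each instance up to absolute constants. Besides an $\ell_1$ cost for averaging out noise, every source that is used carries a fixed cost of order $d$. We then give a polynomial-time algorithm that comes within a factor $O(\min\{K,\sigma^{-2}\})$ of the optimum. Our main theorem shows that, under the randomized Exponential Time Hypothesis, this factor cannot be improved by more than $\log K$. In particular, every efficient learner has instances on which it needs $\Omega(dK/\log K)$ source samples although $O(d)$ suffice. This holds for diverse sources, and the learner's output is not required to use a learned representation.

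## 1 Introduction

Pretraining data can come from many sources, and only a few of them may matter for the task of interest. Chen, Du and Jamieson (2022) formulated the choice among sources as an active learning problem. Their algorithm writes the target as a linear combination of sources and samples according to the estimated coefficients. Wang et al. (2023) improved it by using the combination of least $\ell_1$ norm in place of the one of least $\ell_2$ norm.

Both relevance vectors are easy to compute, which suggests that source selection is a purely statistical problem. However, both algorithms draw at least $d$ samples from every source, and the first analysis assumes noise of constant order. They therefore do not address the regime in which selection matters most: the sources are accurate, and the budget is too small to learn the whole representation.

This paper answers two questions for high-dimensional inputs.

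1. How many source samples does the best adaptive learner need on a given instance?
2. How close to that number can a polynomial-time learner come?

### 1.1 Our contributions

Suppose for illustration that the target is a combination of $s$ sources with coefficients of $\ell_1$ norm $L$. We reach excess risk $\varepsilon^2$ with the following numbers of source samples.

| Learner | Source samples |
|---|---|
| Unrestricted | $O\big(ds+d\sigma^2L^2/\varepsilon^2\big)$ |
| Polynomial time | $O\big(d\min\{K,L^2/\varepsilon^2\}+d\sigma^2L^2/\varepsilon^2\big)$ |

Our main result is that the difference between the two rows is unavoidable.

- Section 3 defines a sparse relevance profile $\mathcal E(t)$. We prove that no adaptive learner with $cdt$ source samples has risk below $c\,\mathcal E(t)$, even if it knows all the task heads.
- Section 4 gives an algorithm that attains this profile without knowing the heads and without a diversity assumption. Its polynomial-time version uses at most $O(\min\{K,\sigma^{-2}\})$ times more samples.
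- Theorem 4.3 shows, under the randomized Exponential Time Hypothesis, that every polynomial-time learner needs $\Omega(d\min\{K/\log K,L^2/\varepsilon^2\})$ samples, even when $s$ is a constant. The gap disappears if the learner is told which $s$ sources to use.

### 1.2 Related work

Passive multi-task representation learning is analyzed by Du et al. (2021), Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026). Wang, McLaughlin and Su (2026) screen sources in order to estimate the whole representation.

The closest active result is that of Wang et al. (2023). Their bound is $\widetilde O(\sigma^2K(d+M)L^2/\varepsilon^2)$, plus at least $d$ samples for each of the $M$ sources. Their lower bounds concern particular sampling rules. Chen et al. (2023) treat continuous task spaces. To our knowledge, no earlier work proves a computational lower bound for the active model.

Bairaktari et al. (2022) obtain a computational gap in passive multi-task learning for specially constructed concept classes, assuming a gap for attribute-efficient learning. In our instances, every task is an ordinary linear regression with isotropic Gaussian inputs.

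Hardness results for sparse regression and sparse vectors include Zhang, Wainwright and Jordan (2014), Foster, Karloff and Thaler (2015), Bhattiprolu et al. (2025), and Lin, Mirrokni and Woodruff (2026). Li, Lin and Liu (2024) use codes with few collisions for related parameterized problems. We need constant versus polynomial sparsity together with a sharp bound on the residual. These papers do not provide that combination, so we prove it as a lemma.

Several tools come from elsewhere:

- The $\ell_1$ allocation goes back to Elfving (1952), and the sparsification by sampling to Maurey (Pisier, 1981). Moment estimation from $o(d)$ samples is in the spirit of Kong and Valiant (2018).
- The statistical lower bound uses a change of basis like that of Forster (2002), the inequality of Gordon (1985), and determinantal rounding (Nikolov, Singh and Tantipongpipat, 2019; Dereziński, Liang and Mahoney, 2020).
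- The reduction uses row-versus-column consistency (Polishchuk and Spielman, 1994) and the expanders of Guruswami, Umans and Vadhan (2009). It also draws on the link between expansion and $\ell_1$ isometry (Berinde et al., 2008) and on bootstrap percolation (Coja-Oghlan et al., 2015).

## 2 Preliminaries

**Problem setup.** There are $M$ source tasks and a target task, indexed by $0$. A sample from task $m$ is
$$x\sim\mathcal N(0,I_d),\qquad y=\langle x,\theta_m\rangle+\sigma z,\qquad z\sim\mathcal N(0,1),$$
where $0<\sigma\le1$ and $\|\theta_m\|\le1$. The tasks share a linear representation: $\theta_m=Bw_m$ with $B\in\mathbb R^{d\times K}$ and $K\le M$. We call the $w_m$ heads. Every such instance also has a factorization with orthonormal $B$.

The learner receives $n$ target samples. It then draws at most $N$ source samples, choosing each task in light of everything seen so far. It may output any $\hat\theta\in\mathbb R^d$, and its excess risk is $\mathrm{ER}=\|\hat\theta-\theta_0\|^2$.

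**Notations.** Write $\Theta=[\theta_1,\dots,\theta_M]$ and $W=[w_1,\dots,w_M]$. The letters $c,C$ denote positive absolute constants.

**Definition 2.1 (Benign instance).** An instance is *benign* if $\|\theta_m\|\ge1/6$ for all $m$ and the $K$-th singular value of $\Theta$ is at least $1/2$.

Our algorithms do not need this property. Our hard instances have it.

**Computational assumptions.** A *polynomial-time learner* is a randomized Turing machine that reads the binary digits of its samples and runs in time $\mathrm{poly}(d,M,n,N,1/\sigma)$. It may be told the scalar parameters of the problem. Let $|\varphi|$ be the number of clauses of a 3-CNF formula $\varphi$.

**Assumption 2.2 (Randomized Exponential Time Hypothesis).** For some $\zeta_0>0$, no bounded-error randomized algorithm decides 3-SAT in time $O(2^{\zeta_0|\varphi|})$.

By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), this is equivalent to the usual statement in terms of variables.

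## 3 Sparse Task Relevance and Optimal Sampling with Known Relevance

We measure the budget in batches of order $d$ samples.

**Definition 3.1.** For an integer $t\ge1$, let
$$F_t(\nu)=\|\theta_0-\Theta\nu\|^2+\frac{\sigma^2}{t}\|\nu\|_1^2,\qquad \mathcal E(t)=\min_{\|\nu\|_0\le t}F_t(\nu),\qquad \mathcal E_{\rm cvx}(t)=\min_{\nu}F_t(\nu).$$
We write $\mathcal E_w(t)$ for the profile computed with $(w_0,W)$ in place of $(\theta_0,\Theta)$.

> **Algorithm 1: Sampling with a given relevance vector**
>
> 1. **Input:** $\nu\in\mathbb R^M$ and $t\ge1$.
> 2. For each $m$ with $\nu_m\ne0$, set $k_m=\lceil t|\nu_m|/\|\nu\|_1\rceil$. Draw $3dk_m$ fresh samples from source $m$ and compute their least-squares estimate $\hat\theta_m$.
> 3. **Return** $\sum_m\nu_m\hat\theta_m$.

**Theorem 3.2.** *Algorithm 1 uses at most $3d(t+\|\nu\|_0)$ samples and satisfies $\mathbb E\,\mathrm{ER}\le F_t(\nu)$.*

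Thus $6dt$ samples give risk $\mathcal E(t)$ when the minimizer is known. No adaptive method does better, up to constants.

**Theorem 3.3.** *There are absolute constants $c_0,C>0$ with the following property. Fix any heads $w_0,\dots,w_M$ in the unit ball of $\mathbb R^K$, an integer $t\ge1$, and $d\ge CM\log(2dt)$. Let $B$ have independent $\mathcal N(0,\frac1{2d})$ entries. Consider any learner with $n\le c_0d$ and $N\le c_0dt$, which may know the heads. With probability at least $0.9$,*
$$\tfrac14I\preceq B^\top B\preceq I\qquad\text{and}\qquad \mathrm{ER}\ge c_0\,\mathcal E_w(t).$$

On this event $\mathcal E_w(t)/4\le\mathcal E(t)\le\mathcal E_w(t)$. The theorem is therefore a lower bound for each configuration of tasks, when its position in $\mathbb R^d$ is unknown.

**Example: the least $\ell_1$ norm selects the wrong sources.** Let $e,e'$ be orthonormal. Let $p_1,\dots,p_{K-1}$ be the unit vertices of a centered regular simplex orthogonal to both. Take
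$$w_0=e/2,\qquad w_j=(e+p_j)/2,\qquad w_\pm=e/4\pm e'/2.$$
The combination of least $\ell_1$ norm is uniform on the $w_j$. With only those sources, $\mathcal E_w(t)=\Omega(1/t)$ for $t\le(K-2)/2$. But $w_0=w_++w_-$, so with all sources $\mathcal E_w(t)\le4\sigma^2/t$ for $t\ge2$.

### 3.1 Proof sketch of Theorem 3.3

For each allocation of samples, a fixed-point equation gives a smaller prior under which the normalized labels have a well-conditioned covariance. The data then remove only a small part of the target's prior variance. Determinantal rounding shows that this variance is, up to a constant, at least the risk of some allocation of whole batches. Such an allocation uses at most $t$ sources. A union bound over allocations handles adaptivity. Appendix B gives the proof.

## 4 Main Algorithm and Theory

The objective $F_t$ depends only on inner products between tasks, and these can be estimated before any task is learned. A *moment estimate* of $\theta_m$ is the average of $yx$ over a batch of samples from task $m$.

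> **Algorithm 2: Active sparse relevance sampling**
>
> 1. **Input:** $t\ge1$. Set $\xi=\sigma^2/t$.
> 2. For every source, form two independent moment estimates from $\lceil d/M\rceil$ samples each. Form the $M\times M$ matrix of inner products between first and second estimates. Let $\hat W^\top\hat W$ be the nearest positive semidefinite matrix of rank at most $K$ in Frobenius norm.
> 3. Find linearly independent columns $(\hat w_j)_{j\in J}$ such that $\hat w_m=\sum_{j\in J}c_{mj}\hat w_j$ with $|c_{mj}|\le2$ for all $m,j$.
> 4. For $j\in J$, let $\tilde\gamma_j$ be the inner product of the target's moment estimate with a moment estimate from $\lceil d/K\rceil$ fresh samples of source $j$. Set $\hat\gamma_m=\sum_jc_{mj}\tilde\gamma_j$ and
> $$\hat F(\nu)=\|\hat W\nu\|^2-2\hat\gamma^\top\nu+\xi\|\nu\|_1^2.$$
> 5. **Exhaustive version:** minimize $\hat F$ to within $\xi$ over $\|\nu\|_0\le t$.
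>
>    **Convex version:** minimize $\hat F$ to within $\xi$ over $\mathbb R^M$. Replace $\nu$ by a basic optimal solution of $\min\{\|\nu'\|_1:\hat W\nu'=\hat W\nu\}$. If it has more than $p=\lceil1/\xi\rceil$ nonzeros, replace it by the average of $p$ independent vectors $\|\nu\|_1\mathrm{sign}(\nu_m)e_m$, with $m$ drawn proportionally to $|\nu_m|$.
> 6. Run Algorithm 1 on $(\nu,t)$.

Line 3 computes an approximate barycentric spanner, which takes polynomial time (Awerbuch and Kleinberg, 2008). The convex version therefore runs in polynomial time.

### 4.1 Theoretical results

**Theorem 4.1.** *Suppose $n\ge CK^3/\xi^2$ and $d\ge CM^6/\xi^4$. Each statement below holds with probability at least $0.9$.*

1. *The exhaustive version uses at most $12dt$ source samples and has $\mathrm{ER}\le C(\mathcal E(t)+\xi)$.*
2. *The convex version uses at most $9dt+6d\min\{K,t/\sigma^2\}$ source samples and has $\mathrm{ER}\le C(\mathcal E_{\rm cvx}(t)+\xi)$.*

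*Both statements remain true if $\sigma$ is only an upper bound on the noise level.*

Since $\|\Theta\nu\|\le\|\nu\|_1$, we have $\mathcal E(t)\ge\mathcal E_{\rm cvx}(t)\ge\|\theta_0\|^2\xi/2$. The additive $\xi$ is thus absorbed whenever $\|\theta_0\|=\Omega(1)$. For $n\le c_0d$, the first statement then matches Theorem 3.3 up to absolute constants in the risk and in the budget.

**Corollary 4.2.** *Suppose $\theta_0=\Theta\nu$ with $\|\nu\|_0\le s$ and $\|\nu\|_1\le L$, where $s,L\ge1$. Let $0<\varepsilon\le1$ and $\omega=sL^2/\varepsilon^2$. If $n\ge CK^3\omega^2$ and $d\ge CM^6\omega^4$, the two versions reach $\mathrm{ER}\le\varepsilon^2$ with probability at least $0.9$, using the numbers of samples in the table of Section 1.1.*

Our main theorem says that the extra cost of the convex version is necessary. It allows any polynomial relation among rank, noise, coefficient size and accuracy.

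**Theorem 4.3 (Main).** *Suppose Assumption 2.2 holds, and fix a polynomial-time learner. Fix nonnegative integers $a_1,\dots,a_4$ with $a_1\ge1$ and $a_3+a_4\ge1$, and for an integer $\rho$ put*
$$K=\rho^{a_1},\qquad\sigma=\rho^{-a_2},\qquad R=\rho^{a_3},\qquad\varepsilon=\rho^{-a_4}.$$
*There are constants $s,b,c_*>0$, depending only on the learner and the $a_i$, such that for infinitely many $\rho$ there is a benign instance with $M\le\rho^b$, $d=(MR/\varepsilon)^8$, and the following properties.*

1. *The target satisfies $\theta_0=R\sum_{m\in S}\theta_m$ for a set $S$ of $s$ sources.*
2. *Given $n=\lfloor cd\rfloor$ target samples and the source budget*
$$N=\Big\lfloor c_*\,d\,\min\Big\{\frac K{\log K},\frac{R^2}{\varepsilon^2}\Big\}\Big\rfloor,$$
*the learner has $\mathrm{ER}\ge c\varepsilon^2$ with probability at least $1/2$.*

**Discussion.** Take $R/\varepsilon=1/\sigma$. Corollary 4.2 applies to these instances for large $\rho$, so exhaustive selection reaches risk below $c\varepsilon^2$ with $O_s(d)$ source samples. The efficient learner fails with $\Omega(d\min\{K/\log K,\sigma^{-2}\})$. Together with Theorem 4.1, this places the worst-case price of polynomial time between
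$$\Omega\big(\min\{K/\log K,\ \sigma^{-2}\}\big)\qquad\text{and}\qquad O\big(\min\{K,\ \sigma^{-2}\}\big).$$
At constant noise, convex relevance scores are optimal up to constants. When $\sigma^2\le1/K$, an efficient learner may need nearly $dK$ samples, which is the number of parameters in the entire representation.

The difficulty lies in choosing the sources. A learner that is told $S$ can run the convex version on those $s$ sources and succeed with $O_s(d)$ samples. The constant $s$ must depend on the learner, because enumerating $s$-subsets takes polynomial time for each fixed $s$.

### 4.2 Proof sketch

**Step 1.** We arrange the variables of a formula in a matrix whose rows and columns can be checked separately. A source corresponds to a possible row or column together with a linear hash of the whole matrix. A satisfying assignment yields a constant number of sources whose consistency coordinates cancel.

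**Step 2.** If the formula is unsatisfiable, no sparse signed combination comes close to cancelling. The reason is that the hashes are nearly injective on every small set of sources. Near cancellation would let us extract consistent rows and columns.

**Step 3.** We project to dimension $K$, draw a random representation, and simulate the learner. For an unsatisfiable formula, Theorem 3.3 says that every learner fails. Success therefore reveals satisfiability, whatever form the learner's output takes. Appendix D gives the proof.

## 5 Conclusion and future work

With accurate sources, optimal task selection is a sparse approximation problem, and its computational difficulty costs data. We have determined the worst-case cost up to a factor of $\log K$.

Our bounds assume isotropic Gaussian inputs and a dimension polynomially larger than the number of sources. The required target sample size is independent of $d$ and $M$, but we have not optimized it. It would be useful to relax these conditions, and to identify natural task families on which efficient selection is optimal at every noise level.

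## A Appendix structure and standard facts

Appendix B proves the results of Section 3. Appendix C proves Theorem 4.1 and Corollary 4.2. Appendix D proves Theorem 4.3.

We use Gaussian concentration and $\chi^2$ tail bounds freely. For $j\le d$, all singular values of a $d\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$. We also use two published theorems.

**Fact A.1 (Gordon, 1985).** *Let $P_1(a,V)$ and $P_2(a,V)$ be continuous centered Gaussian processes on a product of compact sets. Suppose*
$$\mathbb E P_1(a,V)P_1(a',V')\ge\mathbb EP_2(a,V)P_2(a',V'),$$
*with equality when $a=a'$. Then for every continuous $f$,*
$$\mathbb E\min_a\max_V\,(P_1-f(a))\ge\mathbb E\min_a\max_V\,(P_2-f(a)).$$

**Fact A.2 (Guruswami, Umans and Vadhan, 2009, Theorem 3.3).** *Let $r$ be a power of two, and let $E$ be irreducible of degree $k$ over $\mathbb F_r$. For a polynomial $f$ of degree less than $k$ and $z\in\mathbb F_r$, put*
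$$\Gamma_z(f)=\big((f^{2^i}\bmod E)(z)\big)_{0\le i<\mu}.$$
*Every set $S$ of at most $2^\mu$ such polynomials satisfies $\sum_z|\Gamma_z(S)|\ge(r-k\mu)|S|$.*

Each $\Gamma_z$ is $\mathbb F_2$-linear, as observed by Cheraghchi (2010).

## B Analysis for known relevance

### B.1 Proof of Theorem 3.2

Least squares on $p=3dk_m$ Gaussian samples is unbiased and has mean squared error $\sigma^2d/(p-d-1)\le\sigma^2/k_m$. The estimates are independent, so
$$\mathbb E\,\mathrm{ER}\le\|\theta_0-\Theta\nu\|^2+\sigma^2\sum_{m:\nu_m\neq0}\nu_m^2/k_m\le F_t(\nu).$$
Also $\sum_mk_m\le t+\|\nu\|_0$. ∎

### B.2 Proof of Theorem 3.3

The bound on $B^\top B$ fails with probability at most $0.01$. Replace each $w_m$ by $w_m/\sqrt2$, which changes $\mathcal E_w$ by a factor of at most two. We may then assume that $B=G/\sqrt d$ with $G$ standard Gaussian.

Draw in advance the target inputs and a list of $N$ inputs for each source. Condition on these and on the learner's random bits. Each choice of task is then a function of earlier labels. The posterior of $G$ is therefore the same Gaussian as if the final counts $\mathbf n=(n_1,\dots,n_M)$ had been fixed in advance.

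Let $\mathcal V(\mathbf n)$ be the trace of the posterior covariance of $\theta_0$. It depends only on $\mathbf n$ and the inputs. In Steps 1–3 we fix $\mathbf n$ with $\sum_mn_m\le N$. Put $n_0=n$, and let $X_m\in\mathbb R^{n_m\times d}$ hold the inputs of task $m$.

**Step 1: Change the prior.** Set $\alpha_m=200n_m/d$ for $m\ge1$. Brouwer's theorem on the box $\prod_m[0,\alpha_m/\sigma^2]$ gives numbers $\beta_m\ge0$ such that
$$Q=\Big(I+\sum_{m\ge1}\beta_mw_mw_m^\top\Big)^{-1},\qquad\beta_m=\frac{\alpha_m}{\sigma^2+w_m^\top Qw_m}.\tag{1}$$
Since $Q\preceq I$, giving the rows of $G$ prior covariance $Q$ can only decrease the posterior covariance. We bound $\mathcal V(\mathbf n)$ from below under that prior. Write $G=G'Q^{1/2}$ with $G'$ standard Gaussian, and for $m\ge0$ put
$$q_m=Q^{1/2}w_m,\qquad u_m=\frac{q_m}{\sqrt{\sigma^2+\|q_m\|^2}}.$$
By (1), $\sum_{m\ge1}\alpha_mu_mu_m^\top=I-Q$. As $\|u_0\|\le1$ and $n_0\le d/200$,
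$$\sum_{m\ge0}n_mu_mu_m^\top\preceq\frac d{100}I.\tag{2}$$

**Step 2: With probability $1-e^{-cd}$, we have $\mathcal V(\mathbf n)\ge\frac12w_0^\top Qw_0$.** Divide the labels of task $m$ by $\sqrt{\sigma^2+\|q_m\|^2}$. The resulting vector is $ZG'$ plus independent noise of variance $1-\|u_m\|^2$ in block $m$, where $Z$ is the linear map
$$ZV=d^{-1/2}(X_mVu_m)_{m\ge0}.$$
Let $\Sigma$ be the covariance of this vector. For a unit vector $a=(a_m)_{m\ge0}$, put $\psi(a)^2=\sum_m\|u_m\|^2\|a_m\|^2\le1$. Then
$$a^\top\Sigma a=\|Z^\top a\|_F^2+1-\psi(a)^2.\tag{3}$$

For $\|a\|=\|V\|_F=1$, consider
$$P_1=\sum_ma_m^\top X_mVu_m+\sum_m\gamma_m\|a_m\|\|Vu_m\|,$$
$$P_2=\sum_m\|a_m\|g_m^\top Vu_m+\sum_m\|Vu_m\|h_m^\top a_m,$$
where $\gamma_m\in\mathbb R$, $g_m\in\mathbb R^d$ and $h_m\in\mathbb R^{n_m}$ are independent standard Gaussians. The covariance of $P_1$ minus that of $P_2$ is
$$\sum_m\big(\|a_m\|\|a_m'\|-\langle a_m,a_m'\rangle\big)\big(\|Vu_m\|\|V'u_m\|-\langle Vu_m,V'u_m\rangle\big).$$
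This is nonnegative and vanishes when $a=a'$, so Fact A.1 applies with $f=\sqrt d\,\psi$. We bound the four sums as follows.

- The maximum over $V$ of the first sum in $P_1$ is $\sqrt d\,\|Z^\top a\|_F$.
- The second sum in $P_1$ is at most $\|\gamma\|$.
- The maximum over $V$ of the first sum in $P_2$ is at least $\psi(a)$ times the least singular value of $[g_0,\dots,g_M]$.
- By Cauchy–Schwarz and (2), the second sum in $P_2$ has absolute value at most $\sqrt d/10+\big(\sum_m(\|h_m\|-\sqrt{n_m})^2\big)^{1/2}$. Each squared term has mean at most $2$.

Consequently
$$\mathbb E\min_a\big(\|Z^\top a\|_F-\psi(a)\big)\ge-\tfrac1{10}-C\sqrt{M/d}.$$
This minimum is a $d^{-1/2}$-Lipschitz function of the inputs, so it exceeds $-1/4$ with probability $1-e^{-cd}$. Equation (3) then gives $\Sigma\succeq I/2$.

With probability $1-e^{-cd}$, all inputs have squared norm at most $2d$. The covariance between coordinate $j$ of $\theta_0=G'q_0/\sqrt d$ and the normalized labels of task $m$ is $X_me_j\langle q_0,u_m\rangle/d$. Gaussian conditioning and (2) give
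$$\mathcal V(\mathbf n)\ge\|q_0\|^2-\frac2{d^2}\sum_m\|X_m\|_F^2\langle q_0,u_m\rangle^2\ge0.96\,w_0^\top Qw_0.$$

**Step 3: We have $w_0^\top Qw_0\ge\mathcal E_w(t)/3$.** Let $k_1,\dots,k_M$ be independent Poisson variables with means $\sigma^2\beta_m$, and put
$$A(k)=I+\sigma^{-2}\sum_mk_mw_mw_m^\top.$$
For any fixed matrix $H$, the function $\det(A(k)+H)$ is affine in each $k_m$. Its expectation is therefore $\det(Q^{-1}+H)$.

Reweight the law of $k$ by the density $\det A(k)\det Q$. The determinant lemma and the Poisson identity $\mathbb E[k_mf(k)]=\sigma^2\beta_m\mathbb Ef(k+e_m)$ show that, under the new law,
$$\mathbb E\,w_0^\top A(k)^{-1}w_0=w_0^\top Qw_0,\qquad\mathbb E\,k_m=\beta_m(\sigma^2+w_m^\top Qw_m)=\alpha_m.$$
Take $c_0\le1/600$. By Markov's inequality, some integer vector $k$ satisfies both $\sum_mk_m\le3\sum_m\alpha_m\le t$ and $w_0^\top A(k)^{-1}w_0\le3w_0^\top Qw_0$. The ridge regression identity gives
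$$w_0^\top A(k)^{-1}w_0=\min_{\mathrm{supp}\,\nu\subseteq\mathrm{supp}\,k}\Big\{\|w_0-W\nu\|^2+\sigma^2\sum_{m:k_m>0}\frac{\nu_m^2}{k_m}\Big\}.$$
The support has size at most $t$, and $\sum_m\nu_m^2/k_m\ge\|\nu\|_1^2/t$ by Cauchy–Schwarz. The right side is thus at least $\mathcal E_w(t)$.

**Step 4: Conclude.** There are at most $(N+1)^M$ count vectors. Since $d\ge CM\log(2dt)$, with probability at least $0.99$ all of them satisfy $\mathcal V(\mathbf n)\ge\mathcal E_w(t)/6$.

A Gaussian vector $Y$ with any mean and covariance of trace $\mathcal V>0$ satisfies $\mathbb Ee^{-\lambda\|Y\|^2}\le(1+2\lambda\mathcal V)^{-1/2}$. Taking $\lambda=1/(2\delta\mathcal V)$ gives $\Pr(\|Y\|^2\le\delta\mathcal V)\le\sqrt{e\delta}$. Apply this to the posterior law of $\theta_0-\hat\theta$ with $\delta=10^{-3}$. The failure probabilities sum to less than $0.1$. ∎

## C Analysis for Theorem 4.1

**Step 1: Estimate the inner products.** A moment estimate from $p$ samples is unbiased, with covariance
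$$p^{-1}\big((\|\theta_m\|^2+\sigma^2)I+\theta_m\theta_m^\top\big)\preceq3I/p.$$
Hence the inner product of independent estimates from $p$ and $p'$ samples is unbiased, with variance at most $3/p+3/p'+9d/(pp')$.

Each entry in Line 2 thus has variance at most $15M^2/d$. Passing to the nearest positive semidefinite matrix of rank at most $K$ at most doubles the Frobenius error. With probability $0.99$,
$$\|\hat W^\top\hat W-\Theta^\top\Theta\|_F\le\tau:=CM^2/\sqrt d.$$
The vector $e_m-\sum_jc_{mj}e_j$ lies in the kernel of $\hat W$ and has squared norm at most $9K$. Therefore $\|\theta_m-\sum_jc_{mj}\theta_j\|^2\le9K\tau$.

Each $\tilde\gamma_j$ has variance at most $15K/\min\{n,d\}$. Apply Markov's inequality to the sum of their absolute errors. With total probability at least $0.98$,
$$\max_m|\hat\gamma_m-\langle\theta_m,\theta_0\rangle|\le3\sqrt{K\tau}+C\sqrt{K^3/\min\{n,d\}}.$$
The hypotheses make this bound and $\tau$ at most $\xi/8$. For every $\nu$ we then have
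$$\big|\hat F(\nu)+\|\theta_0\|^2-F_t(\nu)\big|\le\tfrac\xi8\big(\|\nu\|_1^2+2\|\nu\|_1\big)\le\tfrac14F_t(\nu)+\tfrac\xi8.$$
So a $\xi$-approximate minimizer of $\hat F$ over any set satisfies $F_t\le2\min F_t+2\xi$, where the minimum is over the same set.

**Step 2: Sparsify.** The columns indexed by $J$ are independent, so $\hat\gamma$ lies in the row space of $\hat W$. The first two terms of $\hat F$ depend only on $\hat W\nu$. Passing to the basic solution therefore does not increase $\hat F$, and it leaves at most $K$ nonzeros.

The subsampling step is unbiased and does not increase the $\ell_1$ norm. It adds at most $\|\nu\|_1^2/p\le\xi\|\nu\|_1^2$ to the expected squared residual, so it at most doubles the expected value of $F_t$. The final support has size at most $2\min\{K,t/\sigma^2\}$.

**Step 3: Combine.** Lines 2–4 use at most $6d$ source samples. Theorem 3.2 and Markov's inequality give both statements. Every estimate used only an upper bound on the noise. ∎

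**Proof of Corollary 4.2.** Use the noise bound $\sigma'=\max\{\sigma,\varepsilon/L\}$, and put $t_0=\lceil C\sigma'^2L^2/\varepsilon^2\rceil$. Run the convex version with $t=t_0$ and the exhaustive version with $t=t_0+s$. In both cases $1/\xi=O(\omega)$ and $F_t(\nu)+\xi\le2\sigma'^2L^2/t_0$. The sample bounds follow from $t_0=O(1+\sigma^2L^2/\varepsilon^2)$ and $t_0/\sigma'^2=O(L^2/\varepsilon^2)$. ∎

## D Analysis for Theorem 4.3

### D.1 Main analysis

The following lemma is proved in Section D.2.

**Lemma D.1 (Sparse kernel vectors).** *For every $\zeta>0$ there are an even integer $s$, a constant $0<\gamma\le\zeta$, and a randomized algorithm with the following properties. Given a 3-CNF formula $\varphi$, it runs in time $O(2^{\zeta|\varphi|})$ and outputs a $\{0,\pm1\}$ matrix $A$ with exactly $s/2$ nonzeros per column. With probability $1-o(1)$:*

- *if $\varphi$ is satisfiable, then $A\nu=0$ for some $0/1$ vector $\nu$ with $s$ ones;*
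- *if $\varphi$ is unsatisfiable, then $\|A\nu\|_1\ge\|\nu\|_1$ for every real $\nu$ with $\|\nu\|_0\le2^{\gamma|\varphi|}$.*

Choose $\zeta$ small in terms of $\zeta_0$ and the exponent of the learner's running time. Given $\varphi$, construct $A$ and set
$$\rho=2^{\lfloor\gamma|\varphi|/(a_1+a_2+a_3+a_4)\rfloor},\qquad g=\big\lfloor c_1\min\{K/\log K,\ R^2/\varepsilon^2\}\big\rfloor,$$
where $c_1\le1/2$ is chosen below. Each of $K$, $1/\sigma$, $R/\varepsilon$ and $g$ is at most $2^{\gamma|\varphi|}$.

**Step 1: Add a target.** For each column $A_m$, define
$$v_m=\big(A_m/\sqrt s,\ 1/(sR)\big),\qquad v_0=(0,1).$$
All these vectors have squared norm in $[1/2,1]$. If $\varphi$ is satisfiable, then $v_0=R\sum_{m\in S}v_m$ for a set $S$ of size $s$.

Suppose $\varphi$ is unsatisfiable and $\|\nu\|_0\le g$. The vector $A\nu$ has at most $gs$ nonzeros, so $\|A\nu\|^2\ge\|\nu\|_1^2/(gs)$. With $x=\|\nu\|_1/(sR)$,
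$$\Big\|v_0-\sum_m\nu_mv_m\Big\|^2\ge\frac{R^2}gx^2+(1-x)_+^2\ge\varepsilon^2\big(x^2+(1-x)_+^2\big)\ge\frac{\varepsilon^2}2.\tag{4}$$

**Step 2: Reduce the rank.** Let $\Pi$ have $K$ rows and independent $\mathcal N(0,\frac1{2K})$ entries. Put $w_m=\Pi v_m$, including for $m=0$. Add $K$ further sources whose heads are the standard basis vectors. Then $WW^\top\succeq I$, and $M=O(2^{\zeta|\varphi|})\le\rho^b$ for a constant $b$. With probability $1-o(1)$, all heads have squared norm in $[1/8,1]$.

In the unsatisfiable case, fix any $g$ sources. Let $v^\perp$ be the component of $v_0$ orthogonal to the vectors $v_m$ among them. By (4), $\|v^\perp\|^2\ge\varepsilon^2/2$. The vector $\Pi v^\perp$ is independent of the chosen heads. So the squared distance from $w_0$ to their span stochastically dominates $\varepsilon^2\chi^2_{K-g}/(4K)$. It is at least $\varepsilon^2/10$ except with probability $e^{-cK}$.

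There are at most $M^g\le e^{bc_1K}$ choices of sources. For small enough $c_1$, a union bound gives, with probability $1-o(1)$,
$$\mathcal E_w(g)\ge\varepsilon^2/10.\tag{5}$$

**Step 3: Simulate the learner.** Set $d=(MR/\varepsilon)^8$, draw $B$ as in Theorem 3.3, and put $\theta_m=Bw_m$. In the statement of Theorem 4.3, take $c=c_0/20$ and $c_*=c_0c_1/2$. Then $N\le c_0dg$ for large $\rho$. Run the learner on simulated samples, and compute its risk accurately enough to distinguish $\mathrm{ER}<c\varepsilon^2$ from $\mathrm{ER}\ge2c\varepsilon^2$.

The learner reads polynomially many digits. Each input coordinate has bounded density, and each label has conditional density at most $1/\sigma$. Computing with polynomially many extra bits therefore reproduces those digits except with probability $o(1)$. The total time is $2^{O(\zeta|\varphi|)}$, where the constant in the exponent depends only on the learner.

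If $\varphi$ is unsatisfiable, Theorem 3.3 and (5) give $\mathrm{ER}\ge2c\varepsilon^2$ with probability at least $0.9-o(1)$.

If $\varphi$ is satisfiable, then with probability $1-o(1)$ the instance has property 1 of the theorem and $\frac14I\preceq B^\top B\preceq I$. It is then benign, because $\|\theta_m\|^2\in[1/32,1]$ and $WW^\top\succeq I$.

Suppose the theorem were false. For all large $\rho$, the learner would have $\mathrm{ER}<c\varepsilon^2$ with probability more than $1/2$ on every such instance. A constant number of repetitions would then decide $\varphi$ in time $O(2^{\zeta_0|\varphi|})$, contradicting Assumption 2.2. ∎

### D.2 Proof of Lemma D.1

Notation from here on is local. Let $D\ge8$ be a power of two that is large in terms of $\zeta$. Let $k$ be a power of two that is large in terms of $D$. Define the constants
$$r=k^{6D},\qquad h=2k/D,\qquad\eta=\frac1{40k^2}.$$
Given matrices $H_1,\dots,H_r\in\mathbb F_2^{h\times k}$ and a set $S\subseteq\mathbb F_2^{j\times k}$, write
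$$\mathrm{loss}(S)=\sum_{z=1}^r\big(|S|-|SH_z^\top|\big),\qquad SH_z^\top=\{UH_z^\top:U\in S\}.$$
We call $z$ a *seed*. Two distinct matrices *collide* under $z$ if they have the same image. The next two lemmas are proved in Section D.3.

**Lemma D.2 (Linear hashes).** *There are $H_1,\dots,H_r$ such that, for every $j$:*

1. *a matrix $U\in\mathbb F_2^{j\times k}$ is determined by its images under any $D$ distinct seeds;*
2. *$\mathrm{loss}(S)\le k^2|S|$ whenever $|S|\le r^2$.*

**Lemma D.3 (Expansion of large sets).** *Let $\Lambda=jk$ be sufficiently large. Form $\mathcal A\subseteq\mathbb F_2^{j\times k}$ by keeping each matrix independently with probability $2^{-\lceil\Lambda/(rk)\rceil}$. With probability at least $1-2^{1-8\Lambda}$, every $S\subseteq\mathcal A$ with $|S|\le g_0:=2^{\Lambda/(8Drk)}$ satisfies*
$$\mathbb E_z|SH_z^\top|\ge(1-\eta)|S|,\tag{6}$$
*where $z$ is uniform on $[r]$.*

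**Step 1: Arrange the formula in a grid.** Split the clauses into $k$ blocks of size at most $\lceil|\varphi|/k\rceil$. The *type* of a variable is the set of blocks in which it occurs. Distribute the variables of each type as evenly as possible among $k$ columns.

Cell $(a,c)$ holds one bit for each variable of column $c$ that occurs in block $a$. For large $|\varphi|$, a cell needs at most
$$3\lceil|\varphi|/k\rceil/k+2^k\le\ell:=\lceil4|\varphi|/k^2\rceil$$
bits. Pad each cell to an element of $\Sigma=\mathbb F_2^\ell$.

Call row $a$ *valid* if its bits satisfy block $a$. Call column $c$ *valid* if all copies of each of its variables agree. Then $\varphi$ is satisfiable exactly when some $X\in\Sigma^{k\times k}$ has all rows and columns valid.

**Step 2: Construct one block of the matrix.** Identify $\Sigma^{(h+1)\times k}$ with $\mathbb F_2^{(h+1)\ell\times k}$. Then $\Lambda=(h+1)k\ell$ lies between $8|\varphi|/D$ and $9|\varphi|/D$. Draw $\mathcal A$ as in Lemma D.3. For $U\in\Sigma^{(h+1)\times k}$, let $U^\circ$ be $U$ with its last row set to zero.

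There are $rk$ left vertices $u=(y,a)$ and $rk$ right vertices $v=(z,c)$, each ranging over $[r]\times[k]$. Put
$$G_u=\begin{pmatrix}H_y\\e_a^\top\end{pmatrix},\qquad G_v=\begin{pmatrix}H_z\\e_c^\top\end{pmatrix}.$$
A *label* of $u$ is a matrix $U$ with $U,U^\circ\in\mathcal A$ whose last row is valid as row $a$. A label of $v$ is a matrix $V$ with $V,V^\circ\in\mathcal A$ whose last row is valid as column $c$. On the pair $(u,v)$, these labels have *projections*
$$\pi(U)=UG_v^\top,\qquad\pi(V)=G_uV^\top,$$
both in $\Sigma^{(h+1)\times(h+1)}$.

The rows of $A$ are the triples $(u,v,Y)$ with $Y\in\Sigma^{(h+1)\times(h+1)}$. Its columns are the pairs consisting of a vertex and one of its labels.

- Column $(u,U)$ has a $+1$ in row $(u,v,\pi(U))$ for each $v$.
- Column $(v,V)$ has a $-1$ in row $(u,v,\pi(V))$ for each $u$.

All other entries are zero. Each column has $s/2$ nonzeros, where $s=2rk$.

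**Step 3: Completeness.** Suppose $X$ has all rows and columns valid. The matrices $U=G_uX$ and $V=G_vX^\top$ have the same projection $G_uXG_v^\top$ on every pair. They are all labels provided that at most $4rk$ specified matrices belong to $\mathcal A$. This has probability at least $2^{-4\Lambda-4rk}\ge2^{-5\Lambda}$. In that event, the corresponding $s$ columns sum to zero.

**Step 4: Soundness for lists.** Assume that $\varphi$ is unsatisfiable and (6) holds. Give each vertex a list of at most $g_0$ of its labels, denoted $S_u$ or $S_v$. For independent uniform $u$ and $v$, put
$$\delta_{uv}=|\pi(S_u)\,\triangle\,\pi(S_v)|,\qquad Z=\mathbb E(|S_u|+|S_v|).$$
We claim that
$$\mathbb E\,\delta_{uv}\ge2\eta Z.\tag{7}$$
Suppose otherwise, so that $Z>0$. The *fingerprint* $\phi$ of a label is the upper-left $h\times h$ block of its projection. For fixed seeds $y,z$, it does not depend on which vertex on the other side is used to form the projection.

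The first $h$ columns of $\pi(U)$ form $UH_z^\top$. For fixed $u$, the first $h$ columns of $\pi(V)$ depend only on $V^\circ$. Hence
$$|S_uH_z^\top|\le|S_v^\circ|+\delta_{uv}.$$
Moreover, $|\phi(S_v)|=|S_v^\circ H_y^\top|$. The seed $z$ is independent of $S_u$, and $y$ is independent of $S_v^\circ\subseteq\mathcal A$. Two applications of (6) give
$$\mathbb E|\phi(S_v)|\ge(1-2\eta)\mathbb E|S_u|-\mathbb E\,\delta_{uv}.$$
Adding the symmetric inequality yields
$$\mathbb E\big(|\phi(S_u)|+|\phi(S_v)|\big)\ge(1-6\eta)Z.\tag{8}$$

Fix $y,z$ and consider the $2k$ lists at the vertices $(y,a)$ and $(z,c)$. Call a fingerprint *bad* if it occurs twice in one of these lists, or if it is the upper-left block of an element of one of their $k^2$ symmetric differences. By (8), the expected number of bad fingerprints over random $y,z$ is at most
$$k\cdot6\eta Z+k^2\cdot2\eta Z\le Z/5.$$
Also by (8), the expected number of fingerprints occurring in some list is at least $(1-6\eta)Z/2>Z/5$. So for some $y,z$, a fingerprint $f$ occurs and is not bad.

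A label with fingerprint $f$ has a label with the same projection in each of the $k$ lists on the other side. Applying this twice shows that all $2k$ lists contain a label with fingerprint $f$. Each contains exactly one, so these $2k$ labels agree in projection on every pair.

The lower-right entry of a projection is the proposed value of cell $(a,c)$. The last rows of the labels therefore define one grid with all rows and columns valid. This contradiction proves (7).

**Step 5: Soundness for real coefficients.** Let $\|\nu\|_0\le g_0$. For $\tau>0$, let $S_u(\tau)$ and $S_v(\tau)$ list the labels whose coefficients exceed $\tau$ in absolute value. Then $\int_0^\infty Z(\tau)\,d\tau=\|\nu\|_1/(rk)$.

Fix a row $(u,v,Y)$. Among labels of $u$ projecting to $Y$, let $m_u(Y)$ be the largest absolute coefficient, or zero if there is none. Let $e_u(Y)$ be the sum of the remaining absolute coefficients. Define $m_v(Y)$ and $e_v(Y)$ likewise. The triangle inequality gives
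$$|(A\nu)_{u,v,Y}|\ge|m_u(Y)-m_v(Y)|-e_u(Y)-e_v(Y).$$
Integrating over thresholds,
$$\sum_Y|m_u(Y)-m_v(Y)|=\int_0^\infty\delta_{uv}(\tau)\,d\tau,$$
$$\sum_Ye_u(Y)=\int_0^\infty\big(|S_u(\tau)|-|\pi(S_u(\tau))|\big)\,d\tau.$$
Since $\pi(U)$ determines $UH_z^\top$, inequality (6) bounds the mean of the last integrand by $\eta\,\mathbb E|S_u(\tau)|$. The same holds for $v$. Averaging over $(u,v)$ and using (7),
$$\frac{\|A\nu\|_1}{(rk)^2}\ge\int_0^\infty(2\eta-\eta)Z(\tau)\,d\tau=\frac{\eta\|\nu\|_1}{rk}.$$
As $\eta rk\ge1$, we obtain $\|A\nu\|_1\ge\|\nu\|_1$.

**Step 6: Amplify.** Output the block-diagonal matrix formed from $2^{6\Lambda}$ independent copies. With probability $1-o(1)$, inequality (6) holds in every copy. If $\varphi$ is satisfiable, then with probability $1-o(1)$ Step 3 succeeds in some copy. If it is unsatisfiable, the inequalities of Step 5 add over the blocks.

We may take $\gamma=\min\{\zeta,1/(D^2rk)\}$. The running time is $2^{O(\Lambda)}$ with an absolute constant in the exponent. This is $O(2^{\zeta|\varphi|})$ for large $D$. ∎

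### D.3 Auxiliary lemmas

**Proof of Lemma D.2.** Each $H_z$ concatenates two linear maps.

The first views $\mathbb F_2^k$ as the polynomials of degree less than $D$ over $\mathbb F_{2^{k/D}}$, and evaluates at the $z$-th of $r$ distinct points. Such points exist for large $k$. Interpolation gives part 1.

The second is $\Gamma_z$ from Fact A.2, restricted to polynomials with binary coefficients, with $\mu=2\log_2r$. For large $k$ it has $\mu\log_2r\le k/D$ output bits. Pad the output with zeros to total length $h$.

For part 2, let $|S|\le r^2=2^\mu$. A uniformly random $P\in\mathbb F_2^{2\mu\times j}$ identifies two distinct matrices with probability at most $2^{-2\mu}$, so some $P$ is injective on $S$. Since $|SH_z^\top|\ge|PSH_z^\top|$, we may assume $j=2\mu$.

Fix a row index $i$ and a value of the first $i-1$ rows. Among matrices of $S$ with this prefix, weight each distinct $i$-th row by its multiplicity. For seed $z$, keep a heaviest row in each fiber of $H_z$, and discard the matrices carrying the other rows.

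If $C_\tau$ is the set of rows of weight at least $\tau$, the number discarded is $\sum_{\tau\ge1}(|C_\tau|-|C_\tau H_z^\top|)$. By Fact A.2, its sum over $z$ is at most $k\mu$ times the total weight. Summing over all prefixes and all $i$ gives at most $2k\mu^2|S|\le k^2|S|$ discards, for large $k$.

Two matrices that are never discarded under seed $z$ have different images in the first row where they differ. This proves part 2. ∎

**Proof of Lemma D.3.** We show that every set violating (6) contains a subset with a short description. A union bound then excludes all such subsets from $\mathcal A$.

**Step 1: Find collision partners.** Let $S$ be inclusion-minimal with $\mathrm{loss}(S)>\eta r|S|$. Removing an element $U$ lowers the loss by exactly the number of seeds under which $U$ collides in $S$. By minimality, this number exceeds $\eta r$.

A given pair collides under fewer than $D$ seeds. Put $\Delta=r/k^3$, which is at most $\eta r/D$ for large $k$. For each $U$, we can choose a set $\mathcal P(U)\subseteq S$ of $\Delta$ partners that collide with $U$ under distinct seeds. Any $D$ of these partners, together with their seeds, determine $U$.

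**Step 2: Find disjoint neighborhoods.** Put $T=k^{5D+1}\le\Delta/2$. We claim that every $U$ has distinct partners $U_1,\dots,U_T$ with pairwise disjoint sets $P_i\subseteq\mathcal P(U_i)$ of size $\Delta/2$.

Choose them greedily. If the process stops early, let $Y$ be the union of the sets already chosen. At least $\Delta/2$ members of $\mathcal P(U)$ remain unchosen, and each has more than $\Delta/2$ partners in $Y$.

The set $S'=Y\cup\mathcal P(U)$ has size at most $T\Delta\le r^2$. There are at least $\Delta^2/4$ pairs consisting of an element of $S'$ and a seed under which it collides in $S'$. Hence $\mathrm{loss}(S')\ge\Delta^2/8$. Lemma D.2 now gives $\Delta\le8k^2T$, that is, $k^{6D-3}\le8k^{5D+3}$. This is false for $D\ge8$ and large $k$, which proves the claim.

**Step 3: Generate many elements from few.** Mark each element of $S$ independently with probability $p=1/(64rk)$, and let $F_0$ be the marked set. Starting from $F_0$, repeatedly add any element that has $D$ partners already present. Call the final set $F$.

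Fix $U$, and split each of its sets $P_i$ into $D$ equal parts. Each part contains a mark with probability at least
$$\frac12\cdot\frac{p\Delta}{2D}=\frac1{256Dk^4}\ge k^{-5}.$$
So $P_i$ contains $D$ marks with probability at least $k^{-5D}$, and in that event $U_i\in F$. These $T$ events are independent, and their expected number is at least $k$. For large $k$, at least $D$ of them occur with probability at least $1/2$, and then $U\in F$.

It follows that
$$\mathbb E\big(|F|-16rk|F_0|\big)\ge|S|/2-|S|/4>0.$$
Some outcome therefore has $|F|>16rk|F_0|$. In this outcome $F_0$ is nonempty, so $|F|\ge16rk$.

**Step 4: Count.** Such a set $F$ of size $f\le g_0$ can be described as follows. List its at most $f/(16rk)$ marked elements. For each later element, give $D$ pairs consisting of an earlier position and a seed. For large $\Lambda$, the number of descriptions is at most
$$f\,2^{\Lambda f/(16rk)}(g_0r)^{Df}\le2^{\Lambda f/(2rk)}.$$
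A fixed set of size $f$ lies in $\mathcal A$ with probability at most $2^{-\Lambda f/(rk)}$. The probability that (6) fails is therefore at most
$$\sum_{f\ge16rk}2^{-\Lambda f/(2rk)}\le2^{1-8\Lambda}.\qquad∎$$
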